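# The combinatorial dimension of Transductive Support Vector Machines at every accuracy

Claude

*Autonomous unpublished manuscript*

Random sampling solves an optimization problem through small subproblems, provided that few constraints are enough to certify the optimum. For the Transductive Support Vector Machine (*TSVM*) it has been proposed that the support vectors form such a certificate. In this paper the true size of certificates is determined. Consider data of radius $R$ in fixed dimension $d$, with optimal margin $\gamma$, and put $\rho=R/\gamma$. Certifying the margin within a factor $1+\varepsilon$ takes
$$\min\{\rho^{d},\ \rho^{(d+1)/2}\varepsilon^{-(d-1)/2}\}$$
unlabeled points in the worst case, up to a factor $\rho^{o(1)}$ that is uniform over all small $\varepsilon$. Exact certificates take $\Theta(\rho^d)$ points, even when the optimum is unique and has $d+1$ support vectors. The lower bounds extend to the communication of every distributed algorithm. The main ingredient is a configuration of points and hyperplanes, built from arrays of digits in $\mathbb Z[\sqrt2]$, which has nearly the largest possible size and is separated quadratically, as a convex surface is from its tangent planes.

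**Keywords:** Transduction, Support Vector Machine, Violator Spaces, Coresets, Incidence Geometry

## 1. Introduction

In computational geometry, the cost of a sampling algorithm is governed by the *combinatorial dimension*, the number of constraints needed to fix the optimal value. Clarkson's algorithm (Clarkson, 1995) reduces a problem with $n$ constraints to subproblems whose size depends only on this number, and it works in every violator space (Gärtner et al., 2008). The supervised hard margin *SVM* in $\mathbb R^d$ has combinatorial dimension at most $d+1$. This leads to fast training methods (Balcázar et al., 2008) and to distributed methods with little communication (Assadi, Karpov, and Zhang, 2019).

In machine learning, the *TSVM* (Vapnik, 1995) asks for the hyperplane of largest margin on labeled and unlabeled points together. The problem is not convex. It has been solved exactly by branching on labels (Chapelle, Sindhwani, and Keerthi, 2006; Piccialli, Schwiddessen, and Sudoso, 2023), and its unsupervised version by enumerating hyperplanes (Karnin et al., 2012). Esposito and Martin (2015) proposed to extend exact methods to large data sets through Clarkson's algorithm. They observed that the optimum of a sample is globally optimal when no other point enters its margin, and they took the combinatorial dimension to be the number of support vectors. They also asked for error bounds when the method is used as an approximation.

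The support vectors describe the best hyperplane, but a certificate must also exclude all its competitors. In this paper we determine how many points this takes, as a joint function of the margin and the accuracy (Theorem 3.1). We know of no earlier determination of this number for any $d\ge2$.

The closest results concern two limiting situations. For convex hulls, relative accuracy $\varepsilon$ costs $\varepsilon^{-(d-1)/2}$ points (Dudley, 1974; Agarwal, Har-Peled, and Varadarajan, 2004). In the *minimal distance problem* one places points in the unit square, each on its own line and at distance $\delta$ from the other lines. At most $\delta^{-3/2-o(1)}$ points fit (Cohen, Pohoata, and Zakharov, 2025). After constructions by Logunov and Zakharov (2025) and Hunter et al. (2026), this exponent was shown to be sharp by Pohoata (2026).

We show that for the *TSVM* the convex cost and the incidence cost multiply, until the product reaches $\rho^d$. The known constructions do not give this. To replace each point by a convex patch one must move it by $\sqrt\delta$ along its hyperplane, and a separation of $\delta$ does not survive such a move. Moreover, every other classifier has to be blocked without touching the patches. Lemma 4.2 meets both requirements. From Pohoata it takes the use of positivity in another real embedding, converted into separation by the field norm, and from Behrend (1946) the restriction to spheres. The new device is a band of digits that is read by rows to give a position and by columns to give a slope. The matching upper bound adapts the strategy of Cohen, Pohoata, and Zakharov to hyperplanes with unequal gaps on their two sides.

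## 2. Violator spaces and certificates

We need only the following notions from the theory of LP-type problems and violator spaces (Gärtner et al., 2008). They do not require the locality axiom, so ties between solutions cause no difficulty.

**Definition 1:** Let $H$ be a finite set of constraints and $w$ a monotone function on its subsets. A *basis* of $G\subseteq H$ is a minimal $B\subseteq G$ with $w(B)=w(G)$. The *combinatorial dimension* is the largest size of a basis. A constraint $h\in G$ is *extreme* if $w(G\setminus\{h\})\ne w(G)$.

Clarkson's algorithm stops when the solution of its sample has no violators. The sample then contains a basis of $H$, and hence every extreme constraint.

Throughout, $d\ge2$ is fixed and $m=d-1$. Unless stated otherwise, positive constants $c,C$ and implied constants depend only on $d$ and on a small parameter $\eta>0$. A set is *$r$-separated* if its distinct elements are at distance at least $r$.

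## 3. Transductive Support Vector Machines

An *instance* consists of a finite labeled set $\mathcal L$, in which both labels occur, and a finite unlabeled set $\mathcal U$, all in a ball of radius $R$ in $\mathbb R^d$. For $\mathcal R\subseteq\mathcal U$ put
$$\gamma(\mathcal R)=\max_h\ \operatorname{dist}(h,\mathcal L\cup\mathcal R),$$
where $h$ ranges over the hyperplanes that classify $\mathcal L$ correctly. The hard margin *TSVM* asks for $\gamma(\mathcal U)$, which we assume to be positive.

**Definition 2:** A set $\mathcal R\subseteq\mathcal U$ is an *$\varepsilon$-certificate* if $\gamma(\mathcal R)\le(1+\varepsilon)\gamma(\mathcal U)$. Let $\beta_d(\rho,\varepsilon)$ be the least number such that every instance with $R/\gamma(\mathcal U)\le\rho$ has an $\varepsilon$-certificate of at most that size.

A basis, regarded as an instance, is its own only $0$-certificate. Hence $\beta_d(\rho,0)$ is the largest combinatorial dimension of an instance with $R/\gamma(\mathcal U)\le\rho$.

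**Observation 1:** Let $h$ be optimal for $\mathcal R$, and suppose that $\operatorname{dist}(h,\mathcal U)\ge\gamma(\mathcal R)/(1+\varepsilon)$. Then $\mathcal R$ is an $\varepsilon$-certificate, and $h$ is optimal for $\mathcal U$ within a factor $1+\varepsilon$.

*Proof.* The margin of $h$ on the whole instance lies between $\gamma(\mathcal R)/(1+\varepsilon)$ and $\gamma(\mathcal U)\le\gamma(\mathcal R)$. $\square$

Thus a sampling algorithm that stops on the absence of violators, exact or approximate, must hold a certificate. Write
$$B(\rho,\varepsilon)=\min\{\rho^{d},\ \rho^{(d+1)/2}\varepsilon^{-(d-1)/2}\},\qquad B(\rho,0)=\rho^d .$$
The two terms agree at $\varepsilon=1/\rho$.

**Theorem 3.1:** *Let $d\ge2$, $\eta>0$ and $\varepsilon_0=1/(4096d)$. For all sufficiently large $\rho$ and all $0\le\varepsilon\le\varepsilon_0$,*
$$c\,\rho^{-\eta}B(\rho,\varepsilon)\ \le\ \beta_d(\rho,\varepsilon)\ \le\ C\rho^{\eta}B(\rho,\varepsilon).$$
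*The upper bound holds for all $\varepsilon\le1$. Moreover, $\beta_d(\rho,0)=\Theta(\rho^d)$.*

The theorem follows from Propositions 3.2, 4.1 and 5.1.

### 3.1. Analysis of exact certificates

**Proposition 3.2:** *We have $\beta_d(\rho,0)=\Theta(\rho^d)$. The lower bound is attained by instances with a unique optimal hyperplane, exactly $d+1$ points on its margin, and $\Omega(\rho^d)$ extreme points.*

All our lower bounds use the following lemma, which turns a configuration on a Cartesian product into an instance.

**Lemma 3.3:** *Let $0<\alpha\le\gamma\le1/10$. Let $Z=Z_1\times\dots\times Z_d$, where each $Z_k\subset[-\frac1{2d},\frac1{2d}]$ is $4\gamma$-separated, and let $\emptyset\ne E\subseteq Z$. Suppose that each $q\in Z$ has a probability vector $\nu_q\in\mathbb R^d$ such that, for all $p\in E\setminus\{q\}$,*
$$\langle\nu_q,q-p\rangle\le-5\gamma\qquad\text{or}\qquad\langle\nu_q,q-p\rangle\ge\alpha+2d\gamma|p-q|^2. \tag{1}$$
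*Then there is an instance with $R=3$ and $\gamma(\mathcal U)=\gamma$, containing distinct unlabeled points $z_p$ for $p\in E$, such that $\gamma(\mathcal U\setminus\{z_p\})\ge\gamma+\alpha/4$ for each $p\in E$.*

Since $|p-q|^2\le1/d$, condition (1) holds whenever $|\langle\nu_q,q-p\rangle|\ge5\gamma$.

*Proof.* For $\nu\in\mathbb R^d$ with coordinate sum 1, write $[\nu,t]=(\nu_1,\dots,\nu_m,t)$. For $\theta\in\mathbb R^d$ let $h_\theta$ be the hyperplane of all points $[\nu,\langle\nu,\theta\rangle]$. Its upward unit normal $n_\theta$ is proportional to $(\theta_d-\theta_1,\dots,\theta_d-\theta_m,1)$. For $p,q\in Z$ it follows that
$$\langle n_p,e_d\rangle\ge5/6,\qquad 2-2\langle n_p,n_q\rangle=|n_p-n_q|^2\le d|p-q|^2 .$$

The labeled points are $[e_k,\pm2]$, with label $\pm1$, for $1\le k\le d$. The *gaps* of column $k$ are the intervals $(t,t+3\gamma)$ with $t\in Z_k$. We include the unlabeled point $[e_k,t]$ whenever $t$ is an endpoint of such a gap, or a multiple of $\gamma$ in $(-2,2)$ that lies in no such gap. For every $q\in Z$ we also include
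$$z_q=o_q+2\gamma n_q,\qquad\text{where }o_q=[\nu_q,\langle\nu_q,q\rangle]\in h_q .$$
All points have norm at most 3.

A hyperplane that classifies $\mathcal L$ correctly is some $h_\theta$ with $\theta\in(-2,2)^d$. If some $\theta_k$ lies in no gap of column $k$, the margin is at most $\gamma/2$. Otherwise there is $q\in Z$ with $q_k<\theta_k<q_k+3\gamma$ for all $k$. Then $o_q$ is a convex combination of data points below $h_\theta$, and $o_q+3\gamma e_d$ is a convex combination of data points above it. Both are within $2\gamma$ of $z_q$, because $|3e_d-2n_q|^2\le3$. Whichever side $z_q$ is on, the margin is at most $\gamma$.

Now fix $p\in E$ and measure signed distances from $h_p$. Column points are at distance at most $0$ or at least $5\gamma/2$, and $z_p$ is at distance $2\gamma$. For $q\ne p$, the point $z_q$ is at distance
$$\langle n_p,e_d\rangle\langle\nu_q,q-p\rangle+2\gamma\langle n_p,n_q\rangle,$$
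which by (1) is at most $-2\gamma$ or at least $2\gamma+\alpha/2$. So there is an empty open slab of width $2\gamma$ above $h_p$, and it widens to $2\gamma+\alpha/2$ when $z_p$ is removed. $\square$

*Proof of Proposition 3.2.* For the upper bound, let the data lie in the unit ball and put $\gamma=\gamma(\mathcal U)\ge1/\rho$. A classifier is a function $f=\langle\mathbf w,\cdot\rangle+b$ with $|\mathbf w|=1$ and $|b|\le1$. Choose $O(\rho^d)$ classifiers $f_0$ that approximate every classifier within $1/\rho$, uniformly on the ball.

For each $f_0$, label $\mathcal U$ by the sign of $f_0$, breaking ties arbitrarily, and keep the labels of $\mathcal L$. Call these labels $y_z$. The convex sets $\{(\mathbf w,b):|\mathbf w|\le1,\ y_z(\langle\mathbf w,z\rangle+b)>\gamma\}$ have empty intersection. By Helly's theorem, so do at most $d+2$ of them. Let $\mathcal R$ collect the corresponding unlabeled points over all $f_0$. A classifier with margin above $\gamma$ on $\mathcal L\cup\mathcal R$ would agree in sign on $\mathcal R$ with its approximant $f_0$, and would lie in all the sets chosen for $f_0$. Hence $\gamma(\mathcal R)=\gamma$.

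For the lower bound, put $\gamma=3/\rho$, $\varphi(t)=t+5d^2\gamma t^2$ and $\Phi(q)=\sum_k\varphi(q_k)$. Let $Z_k$ consist of the $t\in[-\frac1{2d},\frac1{2d}]$ with $\varphi(t)\in15d\gamma\mathbb Z$, and let $E=Z$. For large $\rho$ we have $1/2\le\varphi'\le2$ on this interval, so $Z_k$ is $4\gamma$-separated and $|E|=\Omega(\rho^d)$. Take $\nu_q=\kappa_q\nabla\Phi(q)$, with normalizing factor $\kappa_q\ge1/(2d)$. Then
$$\langle\nu_q,q-p\rangle=\kappa_q\bigl(\Phi(q)-\Phi(p)+5d^2\gamma|p-q|^2\bigr).$$
This is at least $\frac52d\gamma|p-q|^2$ if $\Phi(q)\ge\Phi(p)$, and at most $-5\gamma$ otherwise. Lemma 3.3 applies with $\alpha=\gamma^3$.

Finally, raise the point $z_0$, indexed by $0\in Z$, by $\alpha/4$. By the proof of the lemma, the unique optimum is now the perpendicular bisector of $o_0$ and $z_0$. Its margin is $\gamma+\alpha/8$, attained only at $z_0$ and the $d$ points $[e_k,0]$. Removing any $z_p$ still allows margin $\gamma+\alpha/4$, so all these points are extreme. $\square$

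The columns hold only $O(\rho)$ points. In this instance, therefore, a sample without violators must contain a $1-o(1)$ fraction of the data, although there are only $d+1$ support vectors. The same points are extreme for the soft margin *TSVM* with large enough penalties, since its value on each subset $\mathcal R$ tends to $1/(2\gamma(\mathcal R)^2)$. So the analysis of Esposito and Martin (2015) does not hold with the number of support vectors in place of the combinatorial dimension.

## 4. Lower bounds for approximate *TSVM*

**Proposition 4.1:** *For large $\rho$ and $0\le\varepsilon\le\varepsilon_0$, the hypotheses of Lemma 3.3 can be met with $\gamma=3/\rho$, $\alpha>4\varepsilon\gamma$ and $|E|\ge c\rho^{-\eta}B(\rho,\varepsilon)$. Every $\varepsilon$-certificate of the resulting instance has at least $|E|$ points.*

The proof rests on the next lemma. It concerns the points $(x,g(x)+y)$, with $x\in X^m$ and $y\in Y$, each carrying the hyperplane of slope $a(x)$. Part (ii) separates these points from the hyperplanes quadratically. It also provides a suitable hyperplane at every other height $y$.

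**Lemma 4.2:** *Let $\eta>0$. There are $c>0$ and a geometric progression of values $\delta\to0$, for each of which there exist finite sets $X,Y\subset\mathbb R$ and functions $a,g:X\to\mathbb R$ with the following properties. For $x\in X^m$ write $a(x)=(a(x_k))_k$ and $g(x)=\sum_kg(x_k)$.*

*(i) $X$ is $c\sqrt\delta$-separated with $|X|\ge c\delta^{-1/2+\eta}$, and $Y$ is $\delta$-separated with $|Y|\ge c\delta^{-1+\eta}$. The elements of $X$ and $Y$, and the values of $a$ and $g$ on $X$, have absolute value at most $1/(20d^2)$.*

*(ii) For every $x\in X^m$ and every real $y\in[-1,1]$ there is $b\in[-\frac14,\frac14]^m$, equal to $a(x)$ when $y\in Y$, such that for each $(x',y')\in X^m\times Y$ either $x'=x$ and $b=a(x)$, or*
$$\bigl|y'-y+g(x')-g(x)-\langle b,x'-x\rangle\bigr|\ \ge\ c\bigl(\delta+|x'-x|^2+|a(x')-b|^2+|a(x)-b|^2\bigr). \tag{2}$$

*Proof.* **Digits.** For $\zeta=i+j\sqrt2\in\mathbb Z[\sqrt2]$ write $\zeta^*=i-j\sqrt2$. If $\zeta\ne0$ then $\zeta\zeta^*$ is a nonzero integer, so
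$$|\zeta|\ge1/|\zeta^*|. \tag{3}$$
For real $v$ fix $\pi(v)\in\mathbb Z[\sqrt2]$ with $|\pi(v)|\le2$ and $|\pi(v)^*-v|\le2$, by taking $i$ and $-j\sqrt2$ nearest to $v/2$.

Fix an integer $W\ge4$, large in terms of $\eta$, and put $V=2W-1$ and $\Lambda=10Wd$. In this proof $C$ depends only on $d$ and $W$. We choose $K$ large in terms of $d,W$, and then an integer $M$ large in terms of $d,W,K$. Set
$$\Xi=\{\pi(i\Lambda):1\le i\le M\},\qquad\mu=\pi(M\Lambda+5),$$
$$H=\{\pi(5i):1\le i\le M^V\},\qquad\tau=M^{-V-3}.$$
The progression is $\delta=K\tau^N$, for integers $N>V+2$.

**Arrays.** The *level* of $(s,t)\in\mathbb Z_{\ge0}^2$ is $s+t$. The *band* consists of the pairs with $0\le s-t\le V$. A *site* is a pair in the band whose level lies in $[V+2,N)$. Each such level has $W$ sites, and all sites have $s,t\ge1$. An *array* $\xi$ has an entry $\xi_{s,t}\in\Xi$ at each site and is zero elsewhere. With sums running over sites, define
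$$x_{s,t}=\sum_{t'\ge t}\xi_{s,t'}\,\mu^{s-t'},\qquad a_t^r=\sum_{s':\,s'+t<r}\xi_{s',t}\,\mu^{V-s'+t}.$$
These numbers lie in $\mathbb Z[\sqrt2]$ and have absolute value at most $C$. To the array we attach
$$x=\sum_sx_{s,0}\tau^s,\qquad a^r=\sum_ta_t^r\tau^t,\qquad a=a^N,\qquad g=\sum_{s,t}a_t^{s+t}x_{s,0}\,\tau^{s+t}.$$
Each of these has absolute value at most $C\tau$.

The conjugate of an entry is at most $\mu^*-1$ in absolute value. Summing a geometric series shows that, for $(s,t)$ in the band at level $n<r$,
$$\chi_{s,t}:=\frac{x_{s,t}^*}{(\mu^*)^{s-t}}\quad\text{and}\quad\frac{(a_t^r-a_t^n)^*}{(\mu^*)^{V-s+t}}\quad\text{are both within 1 of }\xi_{s,t}^*. \tag{4}$$
The product of the two denominators is the same throughout the band. This is the purpose of the construction.

Let $\chi_n$ be the vector of the $\chi_{s,t}$ at level $n$. The integer $\lfloor|\chi_n|^2\rfloor$ takes at most $CM^2$ values. By the pigeonhole principle, at least $M^{(W-3)(N-V-2)}$ arrays share these integers at all levels $V+2\le n<N$. We keep such a family of arrays, and let $X$ be the set of their numbers $x$.

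If two arrays first differ in row $s$, apply (4) at the first differing site of that row. It shows that their values $x_{s,0}$ differ. The conjugate of the difference is at most $CM^{V+1}$ in absolute value. By (3), their numbers $x$ differ by at least $\tau^s(M^2\tau/C-C\tau)\ge\tau^{s+1}$, which is at least $c\sqrt\delta$ because $2s\le N+V$. In particular, $a^r$, $a$ and $g$ are functions on $X$.

Let $Y_r$ be the set of sums $\sum_{n<r}\zeta_n\tau^n$, where $\zeta_n=0$ for $n<V+2$ and $\zeta_n\in H$ otherwise. Put $Y=Y_N$. By (3) applied to the first differing digit, distinct digit sequences give sums at least $\delta$ apart. So $|Y|=M^{V(N-V-2)}$. Since $\tau=M^{-2W-2}$, part (i) follows for large $W$.

**Choice of the slope.** Given $x\in X^m$ and $y\in[-1,1]$, let $r\le N$ be largest with $\operatorname{dist}(y,Y_r)\le K\tau^r$. The value $r=0$ qualifies, as $Y_0=\{0\}$. Write
$$y=\sum_{n<r}\zeta_n\tau^n+\vartheta\tau^r,\qquad|\vartheta|\le K,$$
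and take $b=a^r(x)$, coordinate by coordinate. If $y\in Y$ then $r=N$ and $b=a(x)$.

Let $x'\in X^m$ and $y'=\sum_n\zeta_n'\tau^n\in Y$, with $\zeta'_n=0$ for $n\ge N$. Let $n_1$ be the first level at which the arrays of $x$ and $x'$ differ in some coordinate, with $n_1=N$ if $x=x'$. Put $n_0=\min(r,n_1)$. If $n_0=N$ we are in the first alternative of (ii), so assume $n_0<N$. A site of level at least $n_0$ has $s,t\ge(n_0-V)/2$. Hence the bracket on the right of (2) is at most $(C+K)\tau^{n_0-V}$. It therefore suffices to prove $|\Delta|\ge\tau^{n_0+1}$, where $\Delta$ is the expression inside the absolute value in (2).

**Expansion.** Write $g(x')-g(x)-\langle b,x'-x\rangle=\sum_nG_n\tau^n$. Here $G_n$ is the sum, over the $m$ coordinates and over $s+t=n$, of
$$(a_t'^{\,n}-a_t^r)\,x'_{s,0}-(a_t^n-a_t^r)\,x_{s,0}. \tag{5}$$

Suppose $n>n_0$. If $t<(n_0-V)/2$, column $t$ lies wholly below level $n_0$ and (5) vanishes. If $s<(n_0-V)/2\le t$, then $a_t^n=a_t'^{\,n}=0$ and $x'_{s,0}=x_{s,0}$, so (5) vanishes again. Thus $|G_n|\le C(n-n_0+1)$.

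Suppose $n\le n_0$. The arrays agree below level $n$, so (5) equals
$$-(a_t^r-a_t^n)(x'_{s,t}-x_{s,t}). \tag{6}$$
The first factor vanishes for $s-t>V$ and the second for $s<t$. Only the band contributes, and (4) gives
$$|G_n|\le C,\qquad|G_n^*|\le CM^{V+2}\qquad(n\le n_0).$$
Also $G_r=0$ if $n_0=r$. Combining the two ranges,
$$\sum_{i>n}|G_i|\tau^i\le C\tau^{n+1}\qquad(n\le n_0). \tag{7}$$

For $n<r$ put $D_n=\zeta_n'-\zeta_n+G_n\in\mathbb Z[\sqrt2]$. Then
$$\Delta=\sum_{n<r}D_n\tau^n-\vartheta\tau^r+\sum_{n\ge r}(\zeta_n'+G_n)\tau^n .$$
Suppose that $D_n\ne0$ for some $n<r$ with $n\le n_1$, and take the least such $n$. By (3), $|D_n|\ge M\tau/C$. By (7),
$$|\Delta|\ge\tau^{n+1}(M/C-C-K)\ge\tau^{n+1}\ge\tau^{n_0+1}. \tag{8}$$

**The case $n_1<r$.** We show that $D_n\ne0$ for $n=n_1$. By (4) and (6), each coordinate contributes to $G_n^*/(\mu^*)^V$ a quantity $-\langle\chi_n+v,\chi_n'-\chi_n\rangle$ with $|v|\le2\sqrt W$. The squared norms of $\chi_n$ and $\chi_n'$ differ by less than 1. So this quantity is at least
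$$\tfrac12|\chi_n'-\chi_n|^2-\tfrac12-2\sqrt W\,|\chi_n'-\chi_n|\ \ge\ \tfrac14|\chi_n'-\chi_n|^2-5W.$$
In a coordinate whose arrays differ at level $n$ we have $|\chi_n'-\chi_n|\ge\Lambda-6$. Moreover $|(\zeta_n'-\zeta_n)^*|\le(\mu^*)^V$. Therefore
$$D_n^*/(\mu^*)^V\ge\tfrac14(\Lambda-6)^2-5Wm-1>0,$$
and (8) applies.

**The case $r\le n_1$.** Now $n_0=r<N$. By (8) we may assume that $D_n=0$ for all $n<r$. Since $G_r=0$, estimate (7) gives
$$|\Delta-(\zeta_r'-\vartheta)\tau^r|\le C\tau^{r+1}.$$
The number $|\zeta_r'-\vartheta|\tau^r$ is the distance from $y$ to an element of $Y_{r+1}$. It exceeds $K\tau^{r+1}$ by the maximality of $r$. Taking $K\ge C+1$ completes the proof. $\square$

We now bend a small patch around each of these points into a convex surface, and sample it on a Cartesian product.

*Proof of Proposition 4.1.* Put $L=15d$, and let $\ell$ be the least multiple of $L\gamma$ that exceeds $8\sqrt{d\varepsilon\gamma}$. For large $\rho$ we have $\ell\le\sqrt\gamma/4$. The number $\alpha=\ell^2/(16d)$ satisfies $4\varepsilon\gamma<\alpha\le\gamma$. Apply Lemma 4.2 with $\eta/d$ in place of $\eta$, taking the least $\delta\ge K_1\gamma$ in the progression, where $K_1$ is a large constant. Then $\delta=O(\gamma)$.

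The intervals $[x,x+\sqrt\gamma]$, for $x\in X$, are at least $\sqrt\gamma$ apart. On them define
$$\varphi(x+u)=x+u+g(x)+a(x)u+u^2\qquad(0\le u\le\sqrt\gamma).$$
We have $|\varphi|\le1/(8d^2)$ and $1/2\le\varphi'\le2$. For $k\le m$ let $Z_k=\varphi^{-1}(\ell\mathbb Z)$. This set is $\ell/2$-separated and has at least $|X|\sqrt\gamma/(4\ell)$ elements. Let $Z_d=L\gamma\mathbb Z\cap[-\frac1{2d},\frac1{2d}]$. For $q\in Z$ put
$$y(q)=-q_d-\sum_{k\le m}\varphi(q_k)\ \in\ L\gamma\mathbb Z\cap[-1,1].$$
Round the elements of $Y$ down to multiples of $L\gamma$, which keeps them distinct. Let $E$ consist of the $p\in Z$ for which $y(p)$ is one of the rounded values. Any $p_1,\dots,p_m$ and any rounded value determine an element $p_d\in Z_d$. Since $\ell\le C\max(\gamma,\sqrt{\varepsilon\gamma})$,
$$|E|=|Z_1|^m|Y|\ge c\,\gamma^{-1+\eta}\ell^{-m}\ge c\rho^{-\eta}B(\rho,\varepsilon).$$

For $q=(x+u,q_d)\in Z$, with $x\in X^m$ and $u\in[0,\sqrt\gamma]^m$, take the slope $b$ that the lemma assigns to $x$ and $y(q)$. Define the probability vector
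$$\nu_q=\kappa_q\,(1+b_1+2u_1,\ \dots,\ 1+b_m+2u_m,\ 1),\qquad\kappa_q\ge1/(2d).$$
For $p=(x'+u',p_d)\in E\setminus\{q\}$, substitution gives
$$\begin{aligned}\kappa_q^{-1}\langle\nu_q,q-p\rangle={}&y(p)-y(q)+g(x')-g(x)-\langle b,x'-x\rangle\\&+\langle a(x')-b,u'\rangle-\langle a(x)-b,u\rangle-2\langle u,x'-x\rangle+|u'-u|^2.\end{aligned} \tag{9}$$

Let $y'\in Y$ round to $y(p)$. Suppose that (2) holds, and call the bracket on its right $S^2$, so that $S^2\ge K_1\gamma$. The absolute value of (9) is at least
$$cS^2-L\gamma-4\sqrt{d\gamma}\,S-d\gamma,$$
which is at least $10d\gamma$ for large $K_1$. This gives (1).

Otherwise $x'=x$ and $b=a(x)$, and (9) equals $y(p)-y(q)+|u'-u|^2$. If $y(p)\ne y(q)$, its absolute value is at least $(L-d)\gamma\ge10d\gamma$. If $y(p)=y(q)$, then $|u'-u|\ge\ell/2$ and $|p-q|^2\le5d|u'-u|^2$. For small $\gamma$ this gives
$$\langle\nu_q,q-p\rangle\ge|u'-u|^2/(2d)\ge\alpha+2d\gamma|p-q|^2 .$$
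So (1) holds in all cases. As $\alpha/4>\varepsilon\gamma$, an $\varepsilon$-certificate must contain every $z_p$ with $p\in E$. $\square$

## 5. An algorithm attaining the bound

### 5.1. Selection of violators

For $\varepsilon\le1/\rho$, the upper bound of Theorem 3.1 follows from Proposition 3.2. For larger $\varepsilon$ it is attained by adding the worst violator in each round. Any exact *TSVM* solver may be used for the subproblems.

**Algorithm 1**

1. Set $\mathcal R=\emptyset$.
2. Compute an optimal hyperplane $h$ for $\mathcal L\cup\mathcal R$, and a point $z\in\mathcal U$ nearest to $h$.
3. If $(1+\varepsilon)\operatorname{dist}(z,h)\ge\gamma(\mathcal R)$, return $h$ and $\mathcal R$. Otherwise add $z$ to $\mathcal R$ and go to step 2.

By Observation 1, the returned set is an $\varepsilon$-certificate.

### 5.2. Convergence and sample size

**Proposition 5.1:** *Let $1/\rho\le\varepsilon\le1$, and let $\mathcal U$ lie in a ball of radius $R$. Let $h_1,\dots,h_n$ be hyperplanes, and let $z_j$ be a point of $\mathcal U$ nearest to $h_j$. Suppose that*
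$$\operatorname{dist}(z_i,h_j)\ge\max\{R/\rho,\ (1+\varepsilon)\operatorname{dist}(z_j,h_j)\}\qquad\text{for all }i<j.$$
*Then $n\le C\rho^\eta B(\rho,\varepsilon)$. In particular, this bounds the number of points added by Algorithm 1 when $R/\gamma(\mathcal U)\le\rho$.*

The anisotropic boxes, the passage to a Lipschitz function, and the comparison of incidence counts at two scales follow Cohen, Pohoata, and Zakharov (2025). We need two lemmas. The first is a form of the double large sieve (Bombieri and Iwaniec, 1986). Write $\mathrm e(t)=\exp(2\pi\mathrm it)$.

**Lemma 5.2:** *Let $(x_i,y_i),(a_i,b_i)\in\mathbb R^m\times\mathbb R$ for $i$ in a finite set $I$, with $|x_i|,|a_i|\le1$, and let $\lambda\ge1$. Suppose that every cube of side $1/\lambda$ contains $(x_i,y_i)$ for at most $P$ indices and $(a_i,b_i)$ for at most $P'$ indices. If $|\sigma_i|,|\sigma_j'|\le1$, then*
$$\int_\lambda^{2\lambda}\Bigl|\sum_{i,j}\sigma_i\sigma_j'\,\mathrm e\bigl(\xi(y_i-\langle a_j,x_i\rangle-b_j)\bigr)\Bigr|\,d\xi\le C\lambda^{(d+1)/2}|I|\sqrt{PP'}.$$

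*Proof.* Fix real Schwartz functions $\chi,K$ on $\mathbb R^m$ such that $\chi\ge1$ on the unit ball, $\hat\chi$ is supported in the unit ball, and $\hat K=1$ on the ball of radius 3. Put
$$f_\xi(a)=\chi(a)\sum_i\sigma_i\,\mathrm e\bigl(\xi(y_i-\langle a,x_i\rangle)\bigr),\qquad g_\xi(a)=\sum_j\frac{\sigma_j'\,\mathrm e(-\xi b_j)}{\chi(a_j)}\lambda^mK(\lambda(a_j-a)).$$
For $\lambda\le\xi\le2\lambda$ the spectrum of $f_\xi$ lies in the ball of radius $3\lambda$. Hence the double sum equals $\int f_\xi g_\xi\,da$.

Let $\psi\ge0$ be smooth, supported in $[1/2,3]$, and at least 1 on $[1,2]$. Expand $\iint\psi(\xi/\lambda)|f_\xi|^2\,da\,d\xi$. The term $(i,i')$ vanishes unless $|x_i-x_{i'}|\le4/\lambda$. In that case two integrations by parts in $\xi$ bound it by $C\lambda(1+\lambda|y_i-y_{i'}|)^{-2}$. The total is at most $C\lambda|I|P$.

In the same integral for $g_\xi$, the term $(j,j')$ is bounded by
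$$C\lambda^{d}(1+\lambda|a_j-a_{j'}|)^{-d}(1+\lambda|b_j-b_{j'}|)^{-2}.$$
The total is at most $C\lambda^d|I|P'$. The Cauchy–Schwarz inequality finishes the proof. $\square$

Let $T=\{(s,t):s,t\ge0,\ s+t\le1\}$. For $\omega=(s,t)\in T$ put $J(\omega)=1-s-t$. For a function $F$ on $T$ define
$$A_\omega(l)=F(\omega+le_1)+F(\omega+le_2)-2F(\omega),$$
$$\Delta_\omega(k)=F(\omega+ke_1)+F(\omega+ke_2)-F(\omega)-F(\omega+ke_1+ke_2).$$
The second lemma uses the principle that a Lipschitz function is nearly affine where its slope is nearly maximal (Fitzpatrick, 1984; Preiss, 1990).

**Lemma 5.3:** *Let $F$ be Lipschitz on $T$. Suppose that*
$$\Delta_\omega(k)\ge\min_{0\le l\le J(\omega)}\bigl(\tfrac12A_\omega(l)+\max(k-l,0)\bigr)\qquad\text{whenever }0<k\le J(\omega)/2. \tag{10}$$
*Then $F(0,0)\ge\min_{J(\omega)=0}F(\omega)$.*

*Proof.* Suppose that $F(0,0)+c<\min_{J=0}F$ for some $c\in(0,1)$. Let $\Lambda\ge1$ be a Lipschitz constant of $F$, and let $Q=[0,\infty)^2$. In this proof $c$ is fixed, and implied constants depend only on $c$ and $\Lambda$.

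Call $\ell\in\mathbb R^2$ *admissible at $\omega$* if $\ell_1+\ell_2>0$, $J(\omega)>0$, $A_\omega(l)>0$ for all $0<l\le J(\omega)$, and
$$F(\omega+v)\ge F(\omega)+\langle\ell,v\rangle-o(|v|)\qquad\text{as }v\to0\text{ in }Q.$$
The vector $(c,c)$ is admissible at a minimizer of $F(s,t)-c(s+t)$. Every admissible vector has $|\ell_1|,|\ell_2|\le\Lambda$.

Put $p_0=(2\Lambda^2/c)(1,1)$, and let $S$ be the supremum of $|\ell+p_0|$ over all vectors admissible at some point. Fix a small $\theta\in(0,c/8)$. Choose $\ell$, admissible at some $\omega$, such that $p=\ell+p_0$ satisfies both $|p|\ge S-\theta$ and $|p|\ge|(c,c)+p_0|$. Squaring the second inequality gives $\ell_1+\ell_2\ge3c/2$. Also $p\in Q$.

Let $U(v)=F(\omega+v)-F(\omega)-\langle\ell,v\rangle$. Choose $0<r_0<J(\omega)/2$ such that $U(v)\ge-\theta|v|$ on $Q_0=\{v\in Q:|v|\le r_0\}$. For $x\in Q$ define
$$H(x)=\min_{y\in Q_0}\bigl(U(y)+\tfrac c4|x-y|\bigr).$$
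This function is $c/4$-Lipschitz, $H(0)=0$, and every minimizer $y$ satisfies $|y|\le4|x|$.

There is $c_0>0$ such that, for all small $x$ and every minimizer $y$,
$$A_{\omega+y}(l)\ge\min(cl,c_0)\qquad(0\le l\le J(\omega+y)). \tag{11}$$
For $l\le r_0/2$ this follows from $U(y+le_i)\ge U(y)-cl/4$. For $l\ge r_0/2$ it follows from $A_{\omega+y}(l)\ge A_\omega(l)-4\Lambda|y|$, because $A_\omega$ has a positive minimum on $[r_0/2,J(\omega)]$.

Suppose that $H$ is differentiable at a small interior point $x$ of $Q$. For small $v\in Q$ we have $U(y+v)-U(y)\ge H(x+v)-H(x)$. Together with (11), this shows that $\ell+\nabla H(x)$ is admissible at $\omega+y$. Thus $|p+\nabla H|\le|p|+\theta$ almost everywhere near 0 in $Q$. Consequently
$$H(x)\le(|p|+\theta)|x|-\langle p,x\rangle\qquad\text{for small }x\in Q.$$

Take $k$ very small, and let $x_0=k\theta^{-1/2}p/|p|$. For $x\in Q$ with $|x-x_0|\le3k$, the last display gives $H(x)\le O(\sqrt\theta\,k)$. A minimizer $y$ has $U(y)\ge-4\theta|x|\ge-O(\sqrt\theta\,k)$. It follows that $|x-y|$, $|U(y)|$ and $|U(x)|$ are all $O(\sqrt\theta\,k)$.

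Let $y$ be a minimizer for $x_0$. If $\theta$ is small, the four points $y+\{0,k\}^2$ lie within $3k$ of $x_0$. Hence $\Delta_{\omega+y}(k)=O(\sqrt\theta\,k)$. But (10) and (11) give $\Delta_{\omega+y}(k)\ge ck/2$ for small $k$. This is a contradiction for small $\theta$. $\square$

*Proof of Proposition 5.1.* **Coordinates.** Let the ball be the unit ball, and put $\delta=1/(2\rho)$. Let $f_j$ be the signed distance from the translate of $h_j$ through $z_j$, oriented so that $f_j\le0$ on $h_j$.

Split the indices into two classes. If $\operatorname{dist}(z_j,h_j)<\delta$, then $|f_j(z_i)|\ge\delta$ for all $i<j$. If $\operatorname{dist}(z_j,h_j)\ge\delta$, then $f_j(z_i)\notin(-\delta,\varepsilon\delta)$ for $i<j$, and $f_j(z_i)\notin(-\delta,0)$ for every $i$, since $z_j$ is a nearest point. Keep the larger class.

Losing a further factor $2d$, and permuting and reflecting coordinates, we may assume that the last coordinate of each $\nabla f_j$ is positive and largest in absolute value. Write $z_i=(x_i,y_i)$. Dividing $f_j(z_i)$ by that coordinate gives
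$$D(i,j)=y_i-y_j-\langle a_j,x_i-x_j\rangle,\qquad|a_j|\le\sqrt m .$$
For all $i<j$,
$$|D(i,j)|\ge\delta,\qquad\text{or}\qquad D(i,j)\ge\varepsilon\delta\ \text{ and }\ D(j,i)\notin(-\delta,0). \tag{12}$$
We will use the identities
$$\begin{aligned}D(i,j)+D(j,i)&=\langle a_i-a_j,x_i-x_j\rangle,\\ D(i,j)&=D(i,o)+D(o,j)+\langle a_o-a_j,x_i-x_o\rangle.\end{aligned} \tag{13}$$

The points are $\varepsilon\delta$-separated, so $n\le C\delta^{-2d}$. If the proposition fails, there is therefore a sequence of such configurations with $\delta\to0$, and a number $\kappa\ge0$, such that
$$\varepsilon^{-m/2}=\delta^{-\kappa+o(1)},\qquad n\ge\delta^{-(d+1)/2-\kappa-\eta+o(1)}. \tag{14}$$

**Boxes.** Define
$$B_o(u,v)=\{i:\ |x_i-x_o|\le u,\ |a_i-a_o|\le v,\ |D(i,o)|\le uv\}.$$
Suppose $uv<\delta/4$. By (13), any two indices $i,j$ in this box have $|D(i,j)|<\delta$. If they are distinct, (12) and (13) give $\langle a_i-a_j,x_i-x_j\rangle\ge\varepsilon\delta$. The vectors $x_i/u+a_i/v$ are then $\sqrt\varepsilon$-separated, and they lie in a ball of radius 2. Hence
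$$|B_o(u,v)|\le C\varepsilon^{-m/2}\qquad(uv<\delta/4). \tag{15}$$

**Uniformization.** Partition the indices into *cells of type $(u,v)$* according to the three labels
$$\lfloor x_i/u\rfloor,\qquad\bar a_i=v\lfloor a_i/v\rfloor,\qquad\lfloor(y_i-\langle\bar a_i,x_i\rangle)/(uv)\rfloor .$$
For any vector $\bar a$,
$$(y_i-\langle\bar a,x_i\rangle)-(y_o-\langle\bar a,x_o\rangle)=D(i,o)+\langle a_o-\bar a,x_i-x_o\rangle. \tag{16}$$
So the cell of $o$ lies in $B_o(Cu,Cv)$. Also, for $u'\ge u$ and $v'\ge v$, the box $B_o(u',v')$ meets at most $C(u'v'/(uv))^d$ cells.

Let the integer $M$ tend to infinity so slowly that $(\log(1/\delta))^{M^2}=\delta^{-o(1)}$. Consider the $K=(2M+1)^2$ partitions of types $(\delta^s,\delta^t)$ with $s,t\in M^{-1}\mathbb Z\cap[0,2]$. By pigeonholing, there are numbers $n_{\mathcal P}$ and a set of $n'=\delta^{o(1)}n$ indices whose cells in each partition $\mathcal P$ have size in $[n_{\mathcal P},2n_{\mathcal P})$. Keep these indices. They meet at most $n/n_{\mathcal P}$ cells of $\mathcal P$.

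Now repeatedly delete any cell of any $\mathcal P$ that has fewer than $n_{\mathcal P}n'/(2Kn)$ remaining indices. At most $n'/2$ indices are lost. From here on, cells and boxes refer to the surviving indices. All nonempty cells of $\mathcal P$ have size $n_{\mathcal P}\delta^{o(1)}$.

For $(s,t)\in[0,1]^2$, let $\mathcal P(s,t)$ be the partition whose two exponents exceed $s$ and $t$ by amounts in $[1/M,2/M)$. For fixed $\lambda>0$ and small $\delta$, the box $B_o(\lambda\delta^s,\lambda\delta^t)$ contains the cell of $o$ in this partition and meets only $\delta^{-o(1)}$ cells. The bound on the number of cells in a larger box shows that $\log n_{\mathcal P(s,t)}/\log(1/\delta)$ is Lipschitz up to an error $o(1)$. Along a subsequence it converges uniformly to a Lipschitz function $G$, and
$$|B_o(\lambda\delta^s,\lambda\delta^t)|=\delta^{-G(s,t)+o(1)}$$
uniformly in $o,s,t$. Put
$$F(s,t)=-G(s,t)-\tfrac{d+1}2(s+t).$$
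By (14), $F(0,0)\le-\frac{d+1}2-\kappa-\eta$. By (15), $F\ge-\frac{d+1}2-\kappa$ on the line $s+t=1$. Lemma 5.3 will give a contradiction once we verify (10).

**Many incidences at a coarse scale.** Fix $\omega=(s,t)$ and $0<k\le J(\omega)/2$. Put $u=\delta^s$, $v=\delta^t$ and $w=\delta^k$. Fix an index $o$, and let $I=B_o(u,v)$ and $I_0=B_o(u/2,v/2)$. Let $\mathcal N$ be the number of pairs $i\le j$ in $I$ with $|D(i,j)|\le uvw$.

Count the triples $i\le r\le j$ such that $r\in I_0$, the index $i$ lies in the cell of $r$ in $\mathcal P(s+k,t)$, and $j$ lies in the cell of $r$ in $\mathcal P(s,t+k)$. For small $\delta$, (13) shows that these cells lie in $I$ and that $|D(i,j)|\le uvw$.

Put $\theta=|I_0|/(4|I|)=\delta^{o(1)}$. At most $\theta|I|$ indices $r\in I_0$ lie in the earliest $\theta$-fraction of their first cell. At most $\theta|I|$ lie in the latest $\theta$-fraction of their second cell. At least half of $I_0$ remains, so the number of triples is at least
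$$\delta^{-G(s,t)-G(s+k,t)-G(s,t+k)+o(1)}.$$
Given $(i,j)$, the index $r$ satisfies $|x_r-x_i|\le uw$, $|a_r-a_j|\le vw$ and $|D(r,i)|\le uvw$. In $\mathcal P(s+k,t+k)$ this leaves $\delta^{-o(1)}$ choices for its first two labels and, by (16), $\delta^{-k-o(1)}$ choices for the third. Each pair thus arises from at most $\delta^{-G(s+k,t+k)-k-o(1)}$ triples. Therefore
$$\frac{\mathcal N}{w|I|^2}\ge\delta^{\Delta_\omega(k)+o(1)}. \tag{17}$$

**Comparison with the empty side.** Rescale $I$ by
$$x_i'=\frac{x_i-x_o}u,\qquad a_i'=\frac{a_i-a_o}v,\qquad y_i'=\frac{D(i,o)}{uv},\qquad b_i'=y_i'-\langle a_i',x_i'\rangle .$$
Then $D'(i,j):=y_i'-\langle a_j',x_i'\rangle-b_j'$ equals $D(i,j)/(uv)$. Put $\delta'=\delta^{J(\omega)}$ and $S(\xi)=\sum_{i\le j}\mathrm e(\xi D'(i,j))$, with the sum taken over $I$.

Choose smooth, compactly supported probability densities $\psi_0,\psi_1$, with $\psi_0>0$ on $[-1,1]$ and $\psi_1$ supported in $(-1,0)$. By (12), $\psi_1(D'(i,j)/\delta')=0$ for all $i\le j$. Fourier inversion gives
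$$\frac{c\,\mathcal N}{w}\le\sum_{i\le j}\frac{\psi_0(D'(i,j)/w)}w=\int\bigl(\hat\psi_0(w\xi)-\hat\psi_1(\delta'\xi)\bigr)S(\xi)\,d\xi. \tag{18}$$
The multiplier is $O(\min(1,w|\xi|))$, and it is $O((\delta'|\xi|)^{-d-1})$ for $|\xi|\ge1/\delta'$.

The indices whose points $(x_i',y_i')$ lie in one cube of side $1/\lambda$ belong to one box with parameters $(Cu/\lambda,Cv)$. For the points $(a_i',b_i')$ the parameters are $(Cu,Cv/\lambda)$. The restriction $i\le j$ is removed by the formula
$$\mathbf 1_{i\le j}=\int_0^1\mathrm e((i-j)\phi)\sum_{r=0}^{n}\mathrm e(r\phi)\,d\phi,$$
in which the inner sum has $L^1$ norm $O(\log n)$. For $\lambda=\delta^{-l}$ with $0\le l\le J(\omega)$, Lemma 5.2 now yields
$$\int_{\lambda\le|\xi|\le2\lambda}|S(\xi)|\,d\xi\le|I|^2\delta^{A_\omega(l)/2-o(1)}.$$
For $\lambda>1/\delta'$, the bound for $l=J(\omega)$ holds with an extra factor $(\lambda\delta')^{(d+1)/2}$, which the decay of the multiplier absorbs. The range $|\xi|\le1$ contributes $O(w|I|^2)$, which corresponds to $l=0$. Summing over dyadic $\lambda$ in (18),
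$$\frac{\mathcal N}{w|I|^2}\le\max_{0\le l\le J(\omega)}\delta^{A_\omega(l)/2+\max(k-l,0)-o(1)}.$$
Together with (17), this proves (10). $\square$

### 5.3. Complexity with distributed data

The lower bound is not tied to methods that keep a subset of the data. Suppose that two parties know $\mathcal L$, and that each holds a part of $\mathcal U$. They must distinguish $\gamma(\mathcal U)\le R/\rho$ from $\gamma(\mathcal U)>(1+\varepsilon)R/\rho$.

**Corollary 5.4:** *For large $\rho$ and $0\le\varepsilon\le\varepsilon_0$, every randomized protocol with error at most $1/3$ exchanges at least $c\rho^{-\eta}B(\rho,\varepsilon)$ bits, however many rounds it uses. For $1/\rho\le\varepsilon\le1$, a single deterministic message of $C\rho^\eta B(\rho,\varepsilon)$ bits suffices.*

*Proof.* Deciding whether two subsets $E_1,E_2$ of $E$ are disjoint requires $\Omega(|E|)$ bits of randomized communication (Kalyanasundaram and Schnitger, 1992). In the instance of Proposition 4.1, give party $i$ all unlabeled points except the $z_p$ with $p\in E_i$. The union has margin $R/\rho$ if the two sets are disjoint, and margin above $(1+\varepsilon)R/\rho$ otherwise.

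For the upper bound, the first party builds a subset $\mathcal R$ of its data $\mathcal U_1$. As long as some hyperplane $h$ satisfies
$$\operatorname{dist}(h,\mathcal R)>\max\{R/\rho,\ (1+\varepsilon/3)\operatorname{dist}(h,\mathcal U_1)\},$$
it adds a point of $\mathcal U_1$ nearest to $h$. Proposition 5.1, with parameters $3\rho$, $\varepsilon/3$ and $\eta/2$, bounds $|\mathcal R|$. The points are sent to accuracy $\varepsilon R/(10\rho)$, at a cost of $O(\log\rho)$ bits each. The second party solves the *TSVM* on these points and its own. It obtains a margin below $(1+\varepsilon/2)R/\rho$ in the first case, and above this value in the second. $\square$

## 6. Conclusions and Future Work

In fixed dimension, the worst-case sample needed to certify a hard margin *TSVM* has size $\rho^{o(1)}\min\{\rho^d,\rho^{(d+1)/2}\varepsilon^{-(d-1)/2}\}$. This size is independent of the number of instances, as Esposito and Martin hoped, but it is not controlled by the number of support vectors. A fixed tolerance in the violation test lowers the exponent from $d$ to $(d+1)/2$, and the whole saving is lost once the tolerance falls to $1/\rho$.

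Three questions remain open. The first is whether the factors $\rho^{\pm\eta}$ can be reduced to logarithms. The second is the size of certificates for soft margins with moderate penalties, which our upper bounds do not cover. The third is the best running time, since the bounds proved here concern sample size and communication.
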